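# Nonconvex Homogeneous Optimization with Several Constraints: Strong Duality and Hidden Convexity on an Open Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize Lagrangian strong duality for problems with any finite number of equality constraints, assuming that the data are homogeneous under a connected Lie group, the right-hand side has an open orbit, and the optimal value $\mu$ is finite. No continuity, compactness or sign condition is imposed. The characterization consists of a matrix inequality $\mu Q\succeq0$ on the degrees of homogeneity, a lower bound on the objective outside the orbit, and a connectedness condition. The last one is proved redundant if $\mu\le0$, if the group is solvable, or if the orbit has convex closure. When the closed convex hull of the constraint values contains no line, strong duality is equivalent to convexity of the closed upper image and, under a density condition, to $\mu Q\succeq0$ alone. The theorem of Flores-Bazán and Carrillo-Galvez is the case of one positive constraint.

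**Keywords:** Nonconvex optimization, homogeneous functions, strong duality, hidden convexity, S-lemma, relative invariants.

**2020 Mathematics Subject Classification:** 90C26, 90C46, 49N15, 52A41.

## 1. Introduction

Given a set $C$, maps $f:C\to\mathbb R$ and $g:C\to\mathbb R^m$, and $b\in\mathbb R^m$, we study the problem

$$\mu:=\inf\{f(x):\ g(x)=b,\ x\in C\}\tag{1}$$

and its Lagrangian dual

$$\nu:=\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in C}\{f(x)+\langle\lambda,g(x)-b\rangle\}.\tag{2}$$

*Strong duality* means that $\nu=\mu$ and (2) has a solution. Put $F:=(g,f)$ and define the upper image $\mathcal F:=F(C)+\mathbb R_+(0,1)$.

Our starting point is the main theorem of Flores-Bazán and Carrillo-Galvez [7, Theorem 3.4]. There $m=1$, $b=1$, and $C\subseteq\mathbb R^n$ is a closed cone. The functions $f,g$ are lower semicontinuous and positively homogeneous of degrees $p,q>0$, with $g>0$ on $C\setminus\{0\}$. Their conclusion is

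$$\text{strong duality}\iff\overline{\mathcal F}\text{ is convex}\iff\mu(p-q)\ge0.\tag{3}$$

We remove the restrictions to one constraint, to positive constraints and to semicontinuous data. With two constraints, ordinary homogeneity is too weak to give anything like (3) (Example 4.7). We therefore replace the dilations by a connected Lie group $G$ for which the orbit $\Omega:=Gb$ is open, as it always is in [7]. The degrees then determine a symmetric matrix $Q$, equal to $\frac pq(\frac pq-1)$ in the scalar case. For finite $\mu$ we prove the following.

- Strong duality, zero duality gap, and the coincidence of $\overline{\mathcal F}$ with its closed convex hull over $\Omega$ are equivalent. They are characterized by $\mu Q\succeq0$, a bound on $f$ outside $g^{-1}(\Omega)$, and a connectedness condition. The last is unnecessary if $\mu\le0$, $G$ is solvable, or $\overline\Omega$ is convex (Theorem 4.3).
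- If $\overline{\operatorname{co}}\,g(C)$ contains no line and the density condition (9) holds, then (3) is valid for every $m$, with $\mu Q\succeq0$ as its last statement (Theorem 4.4). Both hypotheses hold in [7].
- If $\mu\ne0$, the dual reduces to a problem in one variable. Under (9), its value is $\mu$, $0$ or $-\infty$ (Corollary 4.6).

The idea of computing the value function from homogeneity comes from [7]; the case $p=2$, $q=1$ was treated earlier in [6]. The new difficulty is that $\Omega$ need not be convex, so a semidefinite Hessian does not by itself give a global supporting hyperplane. Section 3 deals with this. Its closest antecedents are the convexity results of Vinberg [17] and Shima [16], which involve an invariant positive definite Hessian metric. Our Hessian may be singular and is invariant only up to a factor.

General geometric characterizations of strong duality, without conditions on degrees, appear in [3, 8]. A closed-form dual for several positively homogeneous constraints is studied in [18]. Recent sufficient conditions for hidden convexity use continuous selections of Lagrangian optimizers on compact spaces [5] or conditional infima [4]; for three quadratic forms see [9]. We know of no earlier extension of (3) of the present kind.

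**Model 1: One constraint of arbitrary sign.** This is the problem of [7] on any cone of a real vector space, with $g$ allowed to vanish or change sign.

**Model 2: Multihomogeneous problems.** Several blocks of variables are scaled independently, as in the singular value problem for tensors [10].

**Model 3: Matrix constraints.** The constraint is $XBX^\top=J$, which includes orthogonality constraints and their indefinite versions.

Section 2 collects preliminaries, and Section 3 passes from local to global convexity on an orbit. The duality theorems are in Section 4. Section 5 applies them to the three models.

## 2. Notation and preliminaries

We write $\overline S$, $\operatorname{int}S$ and $\overline{\operatorname{co}}\,S$ for closure, interior and closed convex hull. The value function is

$$\psi(y):=\inf\{f(x):\ g(x)=y,\ x\in C\},$$

and $\psi^{**}$ is the supremum of its affine minorants. The following facts are standard [8, 14]. We have $\mathcal F\subseteq\operatorname{epi}\psi\subseteq\overline{\mathcal F}$ and $\nu=\psi^{**}(b)$. If $\nu$ is finite, then $\lambda$ solves (2) exactly when $-\lambda\in\partial\psi^{**}(b)$.

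We also use three facts from real algebraic geometry [2]. A semialgebraic set has finitely many connected components, each semialgebraic. Semialgebraic maps do not increase dimension. The common zero set of two coprime polynomials on $\mathbb R^m$ has dimension at most $m-2$.

Throughout, $G$ is a connected Lie group with Lie algebra $\mathfrak g$, acting linearly and continuously on $\mathbb R^m$. We write $\gamma y$ and $Ay$ for the actions of $\gamma\in G$ and $A\in\mathfrak g$. We suppose that $\Omega=Gb$ is open, or equivalently that $\{Ab:A\in\mathfrak g\}=\mathbb R^m$. This is the setting of prehomogeneous vector spaces [15]. Parts (a) and (b) below are classical.

**Lemma 2.1.**

(a) *$\Omega$ is a connected component of $\{P\ne0\}$ for some polynomial $P$. In particular, it is semialgebraic.*

(b) *If $\Omega$ lies in a $G$-invariant closed convex set $D$ containing no line, then $\Omega=\operatorname{int}D$.*

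(c) *If $\overline\Omega$ is convex, then $[b,y]\subseteq\Omega$ for all $y$ in a dense subset of $\Omega$.*

**Proof.** (a) Let $P(y)$ be the sum of the squares of the $m\times m$ minors of $A\mapsto Ay$. Then $\{P\ne0\}$ is the disjoint union of the open orbits, each of which is connected.

(b) The Hilbert metric of $\operatorname{int}D$ is $G$-invariant and induces the usual topology (see [12]). The orbit contains a ball of some radius $\delta>0$ about $b$, hence about each of its points. It is therefore both open and closed in $\operatorname{int}D$.

(c) Put $U:=\operatorname{int}\overline\Omega$. By (a), $P=0$ on $U\setminus\Omega$. An irreducible factor $\pi$ of $P$ has constant sign on $\Omega$, so each of its zeros in $U$ is a local extremum, where $\nabla\pi=0$. Since $\pi$ is coprime to any of its nonzero partial derivatives, $\dim(U\setminus\Omega)\le m-2$. The lines through $b$ that meet $U\setminus\Omega$ thus fill a set of dimension at most $m-1$. Every $y\in\Omega$ outside this set has the required property. □

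Let $\chi:G\to\mathbb R_{++}$ be a continuous homomorphism, with differential $p:\mathfrak g\to\mathbb R$. A *relative invariant* with character $\chi$ is a function $h:\Omega\to\mathbb R_{++}$ satisfying $h(\gamma y)=\chi(\gamma)h(y)$, normalized by $h(b)=1$. It is smooth, because $\gamma\mapsto\gamma b$ is a submersion. Set

$$a:=\nabla h(b),\qquad Q:=\nabla^2h(b),\qquad \ell_z(y):=h(z)+\langle\nabla h(z),y-z\rangle\quad(z\in\Omega).$$

All Hessians of $h$ are congruent to $Q$. Euler's identity $\langle\nabla h(y),Ay\rangle=p(A)h(y)$ shows that $\nabla h/h$ is semialgebraic. Differentiating it at $b$ gives

$$\langle Qv,Ab\rangle+\langle a,Av\rangle=p(A)\langle a,v\rangle\qquad(A\in\mathfrak g,\ v\in\mathbb R^m).\tag{4}$$

In particular, $a$ and $Q$ are obtained from the degrees by linear algebra:

$$\langle a,Ab\rangle=p(A),\qquad\langle QAb,Ab\rangle=p(A)^2-\langle a,A^2b\rangle.\tag{5}$$

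The group acts linearly on the space $E$ of affine functions on $\mathbb R^m$ by $(\gamma\ell)(y):=\chi(\gamma)\ell(\gamma^{-1}y)$, and $\gamma\ell_z=\ell_{\gamma z}$. Define

$$M:=\{\ell_z:z\in\Omega\}=G\ell_b,\qquad M_+:=\{\ell\in M:\ell(b)>0\}.$$

## 3. Relative invariants: from local to global convexity

The first result uses a deformation argument of Palais–Smale type [13]. Excluding nonglobal local extrema by connectedness is familiar in the compact setting [1]. Here the openness of the orbit replaces compactness.

**Proposition 3.1.** *Let $h$ be a relative invariant.*

(a) *$h\le\ell_b$ on $\Omega$ if and only if $Q\preceq0$.*

(b) *$h\ge\ell_b$ on $\Omega$ if and only if $Q\succeq0$ and $M_+$ is connected.*

**Proof.** The conditions on $Q$ are clearly necessary. If $Q=0$, then $h$ is affine and $M$ is a point. So assume $Q\ne0$ and $\varepsilon Q\succeq0$, with $\varepsilon\in\{-1,1\}$.

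Give $M$ its manifold structure as an orbit, and put $u(\ell):=\ell(b)$. Since $u(\gamma^{-1}\ell_b)=\ell_b(\gamma b)/h(\gamma b)$,

$$\varepsilon\ell_b\le\varepsilon h\ \text{ on }\Omega\iff\varepsilon u\le\varepsilon\ \text{ on }M.\tag{6}$$

*Step 1: the critical points of $u|_M$.* Set $\xi(\ell):=u(\ell)a-\nabla\ell$. Direct computation gives

$$u(A\ell)=\langle\xi(\ell),Ab\rangle,\qquad\ell=u(\ell)\ell_b-\langle\xi(\ell),\cdot-b\rangle.\tag{7}$$

Hence $\ell\in M$ is critical exactly when $\xi(\ell)=0$, that is, when $\ell\in\mathbb R\ell_b$. The set of critical values is therefore $\Gamma:=\{c:c\ell_b\in M\}$, a multiplicative subgroup of $\mathbb R\setminus\{0\}$.

Now $\Gamma$ is the image, under the continuous map $z\mapsto\ell_z(b)$, of the semialgebraic set $\{z\in\Omega:\ell_z/h(z)\in\mathbb R\ell_b\}$. So it is a finite union of intervals. By Sard's theorem it has measure zero. Thus it is finite, and $\Gamma\subseteq\{-1,1\}$.

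The map $z\mapsto\ell_z$ is a submersion onto $M$, with differential $v\mapsto\langle Qv,\cdot-b\rangle$ at $b$. Moreover,

$$u(\ell_{b+v})=1-\tfrac12\langle Qv,v\rangle+O(|v|^3).$$

Consequently $\ell_b$ is a nondegenerate local maximum of $\varepsilon u$ on $M$.

*Step 2: if $\ell^n\in M$ and $\ell^n\to c\ell_b$ in $E$ with $c>0$, then $c=1$ and $\ell^n\to\ell_b$ in the manifold $M$.* Let $r:=\dim M$. Choose $B_1,\dots,B_r\in\mathfrak g$ such that the vectors $B_j\ell_b$ are independent, and put $\gamma(s):=\exp(\sum_js_jB_j)$.

The function $s\mapsto u(\gamma(s)c\ell_b)$ has a nondegenerate critical point at $0$. By the implicit function theorem, for large $n$ the function $s\mapsto u(\gamma(s)\ell^n)$ has a critical point $s^n$, with $s^n\to0$. Also for large $n$, the map $s\mapsto\gamma(s)\ell^n\in M$ has rank $r$ at $s^n$. Hence $\gamma(s^n)\ell^n$ is critical for $u|_M$, and equals $\pm\ell_b$ by Step 1. These points tend to $c\ell_b$, so $c=1$ and eventually $\ell^n=\gamma(s^n)^{-1}\ell_b$.

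In particular, the manifold topology of $M$ is the one induced by $E$.

*Step 3: a flow.* Choose $A_1,\dots,A_m\in\mathfrak g$ such that the vectors $A_ib$ form the standard basis. Consider the equation

$$\dot\ell=\varepsilon\sum_{i=1}^m\xi_i(\ell)A_i\ell.$$

Each solution has the form $\gamma(t)\ell(0)$ for a curve $\gamma(t)$ in $G$, so the flow preserves $M$. By (7), $\frac{d}{dt}\varepsilon u=|\xi|^2$.

Let $\mathcal A\subseteq M$ be the set of points whose forward trajectory converges to $\ell_b$. Let $\mathcal B\subseteq M$ be the set of points whose forward trajectory meets $\{\varepsilon u>\varepsilon\}$. These sets are disjoint and $\mathcal B$ is open. By Step 1 and Lyapunov's theorem, $\ell_b$ is asymptotically stable in $M$. So $\mathcal A$ is an open neighborhood of $\ell_b$.

We claim that $M_+\subseteq\mathcal A\cup\mathcal B$. Take a trajectory starting in $M_+\setminus\mathcal B$. Along it $\varepsilon u\le\varepsilon$, so $\int|\xi|^2dt<\infty$. Since $|\dot\ell|\le\text{const}\cdot|\xi||\ell|$, Gronwall's inequality shows that the trajectory exists for all $t\ge0$. The value $u$ tends to a number $c$ between $u(\ell(0))$ and $1$, so $c>0$. Also $\xi(\ell(t_n))\to0$ for some $t_n\to\infty$. By (7), $\ell(t_n)\to c\ell_b$, and Step 2 shows that the trajectory enters $\mathcal A$. This proves the claim.

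If $\varepsilon=-1$, then $M\setminus M_+\subseteq\mathcal B$, so $M=\mathcal A\cup\mathcal B$. As $M$ is connected, $\mathcal B=\emptyset$, and (6) gives (a).

Let $\varepsilon=1$. If $M_+$ is connected, then $M_+\subseteq\mathcal A$, so $u\le1$ on $M$. Conversely, if $u\le1$ on $M$, then $\mathcal B=\emptyset$. Every point of $M_+$ then flows to $\ell_b$ inside $M_+$, which is therefore connected. By (6), this is (b). □

The connectedness condition is automatic for two large classes of actions.

**Proposition 3.2.** *Let $h$ be a relative invariant with $Q\succeq0$. If $\overline\Omega$ is convex or $G$ is solvable, then $h\ge\ell_b$ on $\Omega$.*

**Proof.** If $\overline\Omega$ is convex, then $h$ is convex on the segments of Lemma 2.1(c), and continuity finishes the proof.

Let $G$ be solvable. We use induction on $m$, the case $m=0$ being trivial. By Lie's theorem there is an invariant subspace $W$, identified with $\mathbb K=\mathbb R$ or $\mathbb C$, on which $G$ acts by scalars $\rho(\gamma)\in\mathbb K$. We take $\mathbb K=\mathbb C$ only if $\rho$ is not real-valued. Choose linear coordinates $y=(\bar y,w)\in(\mathbb R^m/W)\times W$. The projection $\Omega'$ of $\Omega$ is an open orbit in $\mathbb R^m/W$.

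The stabilizer $G'$ of $\bar b$ is transitive on the fibre $\Omega_b:=\Omega\cap(b+W)$. Its Lie algebra induces an algebra $\mathfrak v$ of vector fields $w\mapsto\kappa w+\beta$, with $\kappa,\beta\in\mathbb K$. Their values at $b$ span $W$, and the derivative of $\log h$ along each of them is constant on $\Omega_b$. Their brackets are therefore constant fields that annihilate $h$. It follows that one of these cases occurs:

1. $\mathfrak v$ contains a constant field $\beta\ne0$ that annihilates $h$ on $\Omega_b$;
2. $\mathfrak v=\{\kappa(w-w_0):\kappa\in\mathbb K\}$ for some $w_0$;
3. $\mathbb K=\mathbb R$, $\mathfrak v$ consists of the constant fields, and $\partial_w\log h\ne0$.

Indeed, outside case 1 the algebra is abelian. If some field has $\kappa\ne0$, all fields vanish at its zero, which gives case 2. Otherwise $\beta\mapsto\partial_\beta\log h$ is injective on $W$, which gives case 3.

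*Case 1.* Here $\langle a,\beta\rangle=\langle Q\beta,\beta\rangle=0$, so $Q\beta=0$. By (4), $\langle a,A\beta\rangle=0$ for all $A\in\mathfrak g$. The vectors $\beta$ and $A\beta$ span $W$, so $a\perp W$. By homogeneity, $h$ is locally constant on the semialgebraic set $\Omega_b$. Hence $\chi(G')=h(\Omega_b)$ is a finite subgroup of $\mathbb R_{++}$, and is trivial. Thus $h$ descends to a relative invariant on $\Omega'$, and induction applies.

*Case 2.* The group $G'$ normalizes $\mathfrak v$, so it fixes $(\bar b,w_0)$. The orbit of this point is the graph of a smooth map $\phi:\Omega'\to W$. On $\Omega'\times W$, the function $\sigma(y):=w-\phi(\bar y)$ satisfies $\sigma(\gamma y)=\rho(\gamma)\sigma(y)$. Rescale $w$ so that $\sigma(b)=1$, and put $\tau:=|\sigma|$.

If $\mathbb K=\mathbb C$, then $\Omega=\{\sigma\ne0\}$. If $\mathbb K=\mathbb R$, then $\Omega=\{\sigma>0\}$, and $\{\sigma<0\}$ is another open orbit. On $\Omega_b$ we have $h=\tau^s$ for some $s\in\mathbb R$. (In the complex case, the constant derivative of $\log h$ along the rotation field is zero because its trajectories are closed.) By homogeneity,

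$$h(y)=\tau(y)^sk(\bar y),$$

where $k$ is a relative invariant on $\Omega'$. If $s=0$, induction applies. Assume $s\ne0$.

Take $t>0$, $\theta\in\mathbb R$, $v\in\mathbb R^m/W$ and a unit $n\in\mathbb K$, with $n=1$ if $\mathbb K=\mathbb R$. Differentiate $h$ twice at $(\bar b,w_0+tn)$ in the direction $(v,\phi'(v)+t\theta n)$, and divide by $t^s$. With derivatives of $k$ and $\phi$ taken at $\bar b$, we obtain

$$s(s-1)\theta^2+2s\theta k'(v)+k''(v,v)-\frac st\operatorname{Re}\frac{\phi''(v,v)}{n}\ge0.$$

Letting $t\to0$ and $t\to\infty$ gives, respectively,

$$s\operatorname{Re}\frac{\phi''(v,v)}n\le0,\qquad s(s-1)\theta^2+2s\theta k'(v)+k''(v,v)\ge0.\tag{8}$$

In particular, $s<0$ or $s\ge1$. Write $T\varphi$ for the tangent affine function of $\varphi$ at the base point. We claim that $s\tau\ge sT\tau$ on $\Omega$.

- If $\mathbb K=\mathbb C$, varying $n$ in (8) gives $\phi''=0$ at $\bar b$. By homogeneity $\sigma$ is affine, so $\tau\ge\operatorname{Re}\sigma=T\tau$. The second derivative of $h$ at $b$ in the direction $(0,i)$ is $s$, so $s>0$.
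- If $\mathbb K=\mathbb R$ and $s<0$, then $\nabla^2\tau(b)\preceq0$. Apply Proposition 3.1(a) to $\tau$.
- If $\mathbb K=\mathbb R$ and $s>0$, apply Proposition 3.1(a) to $-\sigma$ on the opposite orbit, with base point $(\bar b,w_0-1)$. This gives $\phi\le T\phi$ on $\Omega'$, hence $\tau\ge T\tau$ on $\Omega$.

If $s=1$, then (8) forces $k'=0$. So $k\equiv1$, and the claim is the desired inequality.

Otherwise put $j:=k^{1/(1-s)}$. Choosing $\theta=j'(v)$ in (8) gives $(1-s)j''(v,v)\ge0$. Therefore $(1-s)j\ge(1-s)Tj$, by Proposition 3.1(a) if $s>1$ and by induction if $s<0$. Bernoulli's inequality now yields

$$h=\tau^sj^{1-s}\ge s\tau+(1-s)j\ge sT\tau+(1-s)Tj=\ell_b.$$

*Case 3.* Now $\Omega=\Omega'\times\mathbb R$, and $\log h$ is affine and nonconstant on every fibre. After changing the sign of $w$ if necessary, we can write

$$h=\tau e^r,\qquad r=\sigma/\tau,\qquad\sigma=w-\phi(\bar y),$$

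with smooth functions $\tau>0$ and $\phi$ of $\bar y$. In a direction $(v,\dot w)$ on which $dr$ vanishes, the second derivative of $h$ is

$$e^r\big[(1-r)\tau''(v,v)-\phi''(v,v)\big].$$

This is nonnegative for every real $r$, so $\tau$ is affine.

Let $\eta(\bar z)$ be the value at $b$ of the tangent affine function of $\sigma$ at $z$; it depends only on $\bar z$. Then

$$\ell_z(b)=e^{r(z)}\big[(1-r(z))\tau(\bar b)+\eta(\bar z)\big].$$

In the coordinates $(\bar z,r)$, the set $\{z:\ell_z(b)>0\}$ is thus the strict hypograph of a continuous function on $\Omega'$. It is connected, and so is its image $M_+$. Proposition 3.1(b) applies. □

## 4. The general problem: strong duality and hidden convexity; dual value and S-lemma

We return to (1), with $G$ and $\chi$ as in Section 2.

**Assumption (H).** The group $G$ also acts on $C$, and:

(i) $f(\gamma x)=\chi(\gamma)f(x)$ for all $\gamma\in G$, $x\in C$;

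(ii) $g(\gamma x)=\gamma g(x)$ for all $\gamma\in G$, $x\in C$;

(iii) $\Omega=Gb$ is open and $\mu$ is finite.

Under (H), $\psi(\gamma y)=\chi(\gamma)\psi(y)$. If $\mu\ne0$, then $h:=\psi/\mu$ is a relative invariant on $\Omega$, and $a,Q$ are given by (5). If $\mu=0$, we set $h\equiv1$, $a=0$ and $Q=0$. In both cases $\psi=\mu h$ on $\Omega$. The closed convex function

$$\Psi(y):=\sup_{z\in\Omega}\mu\ell_z(y)\qquad(y\in\mathbb R^m)$$

depends only on $\mu$, $b$, $\chi$ and the action on $\mathbb R^m$. Some statements also use the density condition

$$F(C)\subseteq\overline{F(g^{-1}(\Omega))+\mathbb R_+(0,1)}.\tag{9}$$

**Remark 4.1.** Condition (9) holds if $C$ is a topological space, $F$ is continuous and $g^{-1}(\Omega)$ is dense. Under (9), an affine function that lies below $\psi$ on $\Omega$ lies below $\psi$ everywhere, because its epigraph is closed.

**Proposition 4.2.** *Assume* (H)*. Suppose that $\nu$ is finite, and that $\mu\ne0$ or $\nu=0$. Then $\psi^{**}=\nu h$ on $\Omega$, $\nu\ell_b\le\psi^{**}$ on $\mathbb R^m$, and $-\nu a$ is the unique solution of* (2)*.*

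**Proof.** The action of $G$ on $E$ permutes the affine minorants of $\psi$. Hence $\psi^{**}(\gamma b)=\chi(\gamma)\nu$, which is the first assertion. The convex function $\psi^{**}$ is thus finite and differentiable near $b$. Therefore $\partial\psi^{**}(b)=\{\nu a\}$, and the other two assertions follow. □

We can now prove the main result.

**Theorem 4.3.** *Under* (H)*, the following are equivalent:*

(a) *strong duality holds;*

(b) *$\nu=\mu$;*

(c) *$\overline{\mathcal F}\cap(\Omega\times\mathbb R)=\overline{\operatorname{co}}\,\mathcal F\cap(\Omega\times\mathbb R)$;*

(d) *the following three conditions hold:*

- (d1) *$\mu Q\succeq0$;*
- (d2) *$f(x)\ge\Psi(g(x))$ for every $x\in C$ with $g(x)\notin\Omega$;*
- (d3) *if $\mu>0$, then $M_+$ is connected.*

*In that case $-\mu a$ is the unique dual solution. Condition* (d3) *can be omitted if $G$ is solvable or $\overline\Omega$ is convex. Condition* (d2) *can be omitted under* (9)*.*

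**Proof.** Proposition 4.2 gives (a)⇔(b) and the dual solution. It also shows that (a) is equivalent to $\mu\ell_b\le\psi$. Applying the elements of $G$ to this inequality, we get

$$\text{(a)}\iff\Psi\le\psi\ \text{ on }\mathbb R^m.\tag{10}$$

Since $\psi$ is continuous on the open set $\Omega$, the left side of (c) is the epigraph of $\psi|_\Omega$.

(a)⇒(c): For $y\in\Omega$ we have $\Psi(y)\ge\mu\ell_y(y)=\psi(y)$. By (10), $\Psi=\psi$ on $\Omega$ and $\overline{\operatorname{co}}\,\mathcal F\subseteq\operatorname{epi}\Psi$. This gives (c).

(c)⇒(a): By (c), $(b,\mu)$ is a boundary point of $\overline{\operatorname{co}}\,\mathcal F$. A supporting hyperplane there is not vertical, because $b\in\Omega\subseteq\operatorname{int}g(C)$. It is therefore the graph of an affine minorant of $\psi$ with value $\mu$ at $b$.

(a)⇔(d): Outside $\Omega$, the inequality in (10) is (d2). On $\Omega$, it is equivalent by homogeneity to $\mu\ell_b\le\mu h$. By Proposition 3.1, this is (d1) together with (d3).

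The last two assertions follow from Proposition 3.2 and Remark 4.1. □

The positivity of $g$ in [7] has a natural counterpart for several constraints. Under it, all of (3) extends.

**Theorem 4.4.** *Assume* (H)*, and suppose that $\overline{\operatorname{co}}\,g(C)$ contains no line. Then strong duality holds if and only if $\overline{\mathcal F}$ is convex. If* (9) *also holds, both properties are equivalent to $\mu Q\succeq0$.*

**Proof.** The set $D:=\overline{\operatorname{co}}\,g(C)$ is invariant, so $\Omega=\operatorname{int}D$ by Lemma 2.1(b). The interior of $\overline{\operatorname{co}}\,\mathcal F$ is nonempty and lies in $\Omega\times\mathbb R$. A closed convex set with nonempty interior is the closure of its interior. Hence Theorem 4.3(c) is equivalent to $\overline{\mathcal F}=\overline{\operatorname{co}}\,\mathcal F$. The last assertion follows from Theorem 4.3, since $\overline\Omega=D$ is convex. □

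**Remark 4.5.** To recover [7, Theorem 3.4], let $t\in G=\mathbb R_{++}$ act on $\mathbb R$ by $t^q$, and let $\chi(t)=t^p$. Then $g(C)=\mathbb R_+$, $a=\frac pq$ and $Q=\frac pq(\frac pq-1)$. The only point of $C$ outside $g^{-1}(\Omega)$ is $0$, and $F(0)=(0,0)=\lim_{t\downarrow0}F(tx)$. So (9) holds, and Theorem 4.4 gives (3). Semicontinuity is needed only to ensure that $\mu$ is finite.

The next result extends the copositive formulation of [7, Corollary 3.6] and also evaluates the dual when there is a gap.

**Corollary 4.6.** *Assume* (H) *with $\mu\ne0$.*

(a) *(Scalar formulation) With $\sup\emptyset=-\infty$,*

$$\nu=\sup\big\{t\in\mathbb R:\ f(x)\ge t\,(1+\langle a,g(x)-b\rangle)\ \ \forall x\in C\big\}.$$

(b) *If* (9) *holds and strong duality fails, then $\nu=0$ when $\mu>0$, and $\nu=-\infty$ when $\mu<0$.*

(c) *(S-lemma) Suppose that* (9) *holds, $\mu>0$, and $G$ is solvable or $\overline\Omega$ is convex. There is a $\lambda$ with $\inf_C\{f+\langle\lambda,g-b\rangle\}>0$ if and only if $Q\succeq0$.*

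**Proof.** (a) The constraint on $t$ says $t\ell_b\le\psi$, which implies $t\le\nu$. If $\nu$ is finite, $t=\nu$ is admissible by Proposition 4.2.

(b) Suppose that $\nu$ is finite and $\nu\mu>0$. Proposition 4.2 gives $\nu\ell_b\le\nu h$ on $\Omega$, hence $\mu\ell_b\le\psi$ on $\Omega$. By Remark 4.1 strong duality holds, a contradiction. If $\mu<0$, then $\nu\le\mu$ forces $\nu=-\infty$. If $\mu>0$, then $\psi\ge0$ by Remark 4.1, which forces $\nu=0$.

(c) Such a $\lambda$ exists exactly when $\nu>0$. Apply (b) and Theorem 4.3. □

**Example 4.7.** (The open orbit cannot be dropped.) Let $C=\mathbb R^2_+$, $g(x)=x$ and $b=(1,1)$, with ordinary dilations. The objectives $\max\{x_1,x_2\}$ and $\min\{x_1,x_2\}$ both have degree one and $\mu=1$, but their dual values are $1$ and $0$. For

$$f(x)=x_1+x_2+\min\{x_1,x_2,|x_1-x_2|\},$$

strong duality holds with $\lambda=(-1,-1)$, although $\overline{\mathcal F}=\operatorname{epi}f$ is not convex.

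## 5. The models: sign-changing, multihomogeneous and matrix constraints

All groups in this section are solvable, so (d3) is not needed.

### 5.1. One constraint of arbitrary sign

**Corollary 5.1.** *Let $C$ be a cone in a real vector space, and let $f,g:C\to\mathbb R$ be positively homogeneous of degrees $p,q>0$. Let $b=1$ and suppose that $\mu$ is finite. Strong duality holds if and only if one of the following is satisfied:*

(a) *$p=q$, and $f\ge\mu g$ on $\{g\le0\}$;*

(b) *$f\ge0$ on $\{g\le0\}$, and either $\mu=0$, or $\mu>0$ and $p>q$;*

(c) *$\mu<0$, $p<q$, $g\ge0$ on $C$, and $f\ge0$ on $\{g=0\}$.*

**Proof.** If $\mu=0$, then $\Psi=0$. Otherwise put $r=p/q$, so that $\ell_z(y)=(1-r)z^r+rz^{r-1}y$ for $z>0$. Condition (d1) reads $\mu(r-1)\ge0$. If $r=1$, then $\Psi(y)=\mu y$. If $\mu>0$ and $r>1$, then $\Psi(y)=0$ for $y\le0$. If $\mu<0$ and $r<1$, then $\Psi(0)=0$ and $\Psi(y)=+\infty$ for $y<0$. Substitute these values into (d2). □

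### 5.2. Multihomogeneous problems and tensors

Let $G=\mathbb R^k_{++}$ act on $C$, and let $b=(1,\dots,1)$. In multi-index notation, suppose that

$$f(t\cdot x)=t^pf(x),\qquad g_i(t\cdot x)=t^{q^i}g_i(x),$$

where $q^1,\dots,q^m\in\mathbb R^k$ are linearly independent. Then $\Omega=\mathbb R^m_{++}$. If $\mu$ is finite and nonzero, (5) shows that $p=\sum_i\alpha_iq^i$ with $\alpha=a$, and that

$$Q=Q_\alpha:=\alpha\alpha^\top-\operatorname{diag}\alpha.$$

Put $\alpha_0:=1-\sum_{i=1}^m\alpha_i$.

**Corollary 5.2.** *In this setting, suppose that $\mu$ is finite and nonzero and that* (9) *holds. If $\mu<0$, strong duality holds if and only if $\alpha_0,\dots,\alpha_m$ are all nonnegative. If $\mu>0$, it holds if and only if exactly one of them is positive.*

**Proof.** By Theorem 4.3 we need only the classical convexity test for monomials (cf. [11]). It follows from the law of inertia and the identity

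$$\langle Q_\alpha v,v\rangle-(s-\langle\alpha,v\rangle)^2=-\alpha_0s^2-\sum_{i=1}^m\alpha_i(v_i-s)^2.\qquad\square$$

For instance, let $m\ge2$ and minimize an $m$-linear form over a product of nonzero finite-dimensional cones, subject to $\|x^i\|^{q_i}=1$ with $q_i>0$. Condition (9) holds by Remark 4.1, and $\alpha_i=1/q_i$. Thus strong duality holds exactly when $\mu=0$, or when $\mu<0$ and $\sum_i1/q_i\le1$.

### 5.3. Matrix constraints

Let $G$ be the group of lower triangular $k\times k$ matrices with positive diagonal. It acts on symmetric matrices by $Y\mapsto LYL^\top$. Let $C\subseteq\mathbb R^{k\times n}$ be stable under $X\mapsto LX$, let $B$ be symmetric, and suppose that

$$g(X)=XBX^\top,\qquad b=J=\operatorname{diag}(\epsilon_1,\dots,\epsilon_k),\qquad f(LX)=f(X)\prod_{i=1}^kL_{ii}^{2\alpha_i},$$

where $\epsilon_i=\pm1$. There are $k(k+1)/2$ scalar constraints.

**Corollary 5.3.** *In this setting, suppose that $\mu$ is finite and* (9) *holds. Strong duality holds if and only if $\mu Q_\alpha\succeq0$ and $\mu\alpha_j\epsilon_i\epsilon_j\le0$ for all $i<j$.*

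**Proof.** Every symmetric matrix equals $AJ+JA^\top$ for some lower triangular $A$, so the orbit is open. The case $\mu=0$ is immediate from Theorem 4.3. Otherwise $h(Y)=\prod_j(\epsilon_jd_j(Y))^{\alpha_j}$, where $d_j$ is the ratio of the leading principal minors of orders $j$ and $j-1$. The Schur complement formula gives

$$d_j(J+V)=\epsilon_j+V_{jj}-\sum_{i<j}\epsilon_iV_{ij}^2+O(|V|^3).$$

With $v_i:=\epsilon_iV_{ii}$, it follows that

$$\langle QV,V\rangle=\langle Q_\alpha v,v\rangle-2\sum_{i<j}\alpha_j\epsilon_i\epsilon_jV_{ij}^2.$$

Apply Theorem 4.3. □

For example, let $C=\mathbb R^{k\times n}$, and let $f$ be a nonzero alternating $k$-linear form in the rows of $X$, subject to $XX^\top=I$. Then $\mu<0$ and $\alpha_i=\frac12$. Strong duality and convexity of $\overline{\mathcal F}$ hold exactly for $k\le2$. For $k\ge3$ we have $\nu=-\infty$.

**Example 5.4.** (The hypothesis on lines in Theorem 4.4 cannot be dropped.) Take $k=n=2$, $C=G$, $B=J=\operatorname{diag}(1,-1)$ and $f(X)=X_{22}^4$. Then $\mu=1$, $\alpha=(0,2)$ and

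$$g(C)=\Omega=\{Y:\ Y_{11}>0,\ \det Y<0\}.$$

Strong duality holds by Corollary 5.3. The two matrices with unit diagonal and off-diagonal entries $\pm2$ lie in $\Omega$, but their midpoint $I$ is outside $\overline\Omega$. Hence $\overline{\mathcal F}$ is not convex.

## 6. Conclusions

The link found in [7] between strong duality, hidden convexity and degrees extends to any finite number of constraints, provided that the right-hand side has an open orbit and the optimal value is finite. When the constraints change sign, hidden convexity must be understood over that orbit, and the remaining orbits enter through the bound (d2). Theorem 4.3 is an equivalence for every connected Lie group. We have not determined whether its condition (d3) is also redundant in the one remaining case, where $\mu>0$, $G$ is not solvable and $\overline\Omega$ is not convex.
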